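\documentclass[DIV=10]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\addtokomafont{disposition}{\rmfamily}

\title{A Short Convergence Proof for Adversarially Trained Spectral Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral filters are among the few learned reconstruction methods for inverse
problems that can be analyzed in infinite dimensions. Burger, Kabri, Kutyniok,
Lee and Weigand showed that adversarial training of such filters gives a
convergent regularization, also under a change of the data distribution. Their
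proof passes through an explicit formula for the trained filter. We give a
shorter proof in which the filter is never computed: every trained coefficient
does at least as well as discarding or inverting its mode, and dominated
convergence does the rest. The argument determines the limiting error for every
test distribution with finite second moment, and thereby a necessary and
sufficient condition for convergence that is missing from the original
statement. We also give short proofs of the accompanying results on
norm-bounded adversaries, the explicit formula, and convergence rates.
\end{abstract}

\section{Introduction}

A reconstruction method that is learned from data should meet the same basic
requirements as a classical one: it should be stable, and it should approach
the exact solution as the noise vanishes (cf.\ \cite{EHN,AMOS}). Both
properties can be studied rigorously if one learns only a filter on the
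singular values of the forward operator. For training with the mean squared
error, such filters were considered in \cite{CCO}, and their convergence was
established in \cite{Kabri,BK}.

Burger et al.\ \cite{Source} extended this theory to adversarial training, in
which the noise is chosen in the least favorable way. Our subject is their
result that this yields a convergent regularization. Its strongest form is
\cite[Theorem~14]{Source}, where the adversary may perturb every spectral
coefficient by $\delta$ and the test distribution may differ from the training
distribution. The proof given there, the only one we know of, has four
ingredients: the worst perturbation is identified, the optimal coefficients are
confined to an interval, they are computed by a discussion of critical points
in three cases, and the filter is compared with a spectral cut-off tuned to
$\delta$. The explicit formula then controls the bias, and the cut-off controls
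the propagated noise.

We keep the first ingredient and replace the other three by one inequality,
\eqref{eq:key} below. It compares each coefficient with the two values $0$ and
$1/\sigma_n$. The first comparison gives stability and a summable majorant, and
the second gives convergence in each mode. In this way we obtain the exact
limit of the test error. It is zero if and only if the training data excite
every mode that the test data excite. This condition has to be added to the
statement in \cite{Source}, see Remark~\ref{rem:support}.

Comparing an estimator with the better of keeping and discarding each
coefficient is a classical idea in statistics (cf.\ \cite{DLM,DJ}, and
\cite{DM} for inverse problems). Our majorant also appears in the proof of
\cite[Theorem~3]{Kabri}, where it is read off from the explicit mean squared
error filter. What we add is the observation that optimality alone supplies it,
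for the adversarial loss as well.

We fix the setting in Section~\ref{sec:setting} and give the complete proof of
the main theorem in Section~\ref{sec:box}. The remaining sections recover the
other results of \cite{Source} on existence, form and convergence of
adversarially trained filters, and its two rate theorems for spectral filters.
No result of \cite{Source} is used in the proofs.

\section{Spectral architectures and their training}\label{sec:setting}

Let $A\colon X\to Y$ be a compact linear operator between real Hilbert spaces
with singular system $(u_n,v_n,\sigma_n)_{n\in\N}$, so that
$Au_n=\sigma_nv_n$ and $\sigma_n>0$, and let $A^\dagger$ be its pseudo-inverse.
We observe $Ax+\varepsilon$ and abbreviate $x_n=\langle x,u_n\rangle$ and
$\varepsilon_n=\langle\varepsilon,v_n\rangle$.

\subsection{Spectral reconstruction operators}

A real sequence $g=(g_n)_{n\in\N}$ defines the reconstruction
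\[
  R[g](y)=\sum_n g_n\langle y,v_n\rangle u_n,
\]
which is a continuous operator from $Y$ to $X$ if and only if
$g\in\ell^\infty$. Its squared error is
\begin{equation}\label{eq:error}
  e_g(x,\varepsilon):=\|R[g](Ax+\varepsilon)-A^\dagger Ax\|^2
  =\sum_n\bigl((1-\sigma_ng_n)x_n-g_n\varepsilon_n\bigr)^2 .
\end{equation}
For unbounded $g$, or for white noise, we take the series as the definition and
allow the value $+\infty$.

Throughout, $P_x$ is a training distribution and $\tilde P_x$ a test
distribution on $X$, both with finite second moment. Hence the sequences
\[
  \Pi_n=\E_{x\sim P_x}\,x_n^2
  \qquad\text{and}\qquad
  \tilde\Pi_n=\E_{x\sim\tilde P_x}\,x_n^2
\]
are summable.

\subsection{Adversarial objectives}

Adversarial training (cf.\ \cite{GSS}) minimizes the average of the worst-case
error. For finite-dimensional inverse problems it has been studied, e.g., in
\cite{RBL,KSH}. Following \cite{Source}, we consider for $\delta>0$ the two
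sets of perturbations
\[
  B_\delta=\{\varepsilon\in Y:\|\varepsilon\|\le\delta\}
  \quad\subset\quad
  S_\delta=\{\varepsilon\in Y:|\varepsilon_n|\le\delta\text{ for all }n\}.
\]
The stochastic counterpart of $S_\delta$ is the set $\mathcal S_\delta$ of noise
distributions $P_\varepsilon$ with $\E\,\varepsilon_n^2\le\delta^2$ for all $n$.

\begin{definition}[Adversarial training]
For $K\in\{B_\delta,S_\delta\}$ and a distribution $P$ on $X$, let
\[
  L(g;K,P)=\E_{x\sim P}\sup_{\varepsilon\in K}e_g(x,\varepsilon).
\]
We say that $g$ is \emph{trained against $K$} if it minimizes
$L(\,\cdot\,;K,P_x)$ among all real sequences.
\end{definition}

The integrand is a supremum of continuous functions of $x$, namely of partial
sums of \eqref{eq:error}, and is therefore measurable. Using the target $x$ in
place of $A^\dagger Ax$ adds the finite constant $\E\|x-A^\dagger Ax\|^2$ to the
loss and leads to the same minimizers.

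\section{Convergence of adversarial training}

\subsection{Componentwise bounded adversaries}\label{sec:box}

As in \cite{Source}, and as is usual in adversarial linear regression (cf.\
\cite{XZC,RZBS}), we first evaluate the supremum. For $\varepsilon\in S_\delta$
the $n$-th summand of \eqref{eq:error} is at most
$(|1-\sigma_ng_n||x_n|+\delta|g_n|)^2$. With suitable signs,
$\varepsilon=\sum_{n\le N}\pm\delta v_n$ gives equality for all $n\le N$.
Letting $N\to\infty$ and taking expectations, we obtain
\begin{equation}\label{eq:split}
  L(g;S_\delta,P)=\sum_n\E_{x\sim P}
  \bigl(|1-\sigma_ng_n|\,|x_n|+\delta|g_n|\bigr)^2 .
\end{equation}
For $P=P_x$ we denote the $n$-th summand by $h_n(g_n)$.

\begin{lemma}\label{lem:key}
Filters trained against $S_\delta$ exist. Each of them satisfies
\begin{equation}\label{eq:key}
  (1-\sigma_ng_n)^2\,\Pi_n+\delta^2g_n^2\;\le\;h_n(g_n)\;\le\;
  \min\Bigl\{\Pi_n,\frac{\delta^2}{\sigma_n^2}\Bigr\}
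  \qquad\text{for all }n.
\end{equation}
In particular $g\in\ell^2$, and $R[g]$ is continuous.
\end{lemma}

\begin{proof}
Each $h_n$ is continuous with $h_n(s)\ge\delta^2s^2$, so it attains its
minimum. Since $\sum_nh_n(0)=\sum_n\Pi_n<\infty$, the trained filters are
exactly those for which every $g_n$ minimizes $h_n$. The first inequality in
\eqref{eq:key} drops a nonnegative mixed term. The second holds because
$h_n(0)=\Pi_n$ and $h_n(1/\sigma_n)=\delta^2/\sigma_n^2$. Finally,
$\delta^2g_n^2\le\Pi_n$ shows $g\in\ell^2$.
\end{proof}

This is all that the main theorem requires.

\begin{theorem}\label{thm:main}
For every $\delta>0$ let $g^\delta$ be any filter trained against $S_\delta$.
Then
\[
  \lim_{\delta\to0}\;\E_{x\sim\tilde P_x}\sup_{\varepsilon\in S_\delta}
     e_{g^\delta}(x,\varepsilon)
  \;=\;
  \lim_{\delta\to0}\;\sup_{P_\varepsilon\in\mathcal S_\delta}
     \E_{x\sim\tilde P_x,\,\varepsilon\sim P_\varepsilon}\,
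     e_{g^\delta}(x,\varepsilon)
  \;=\;\sum_{n:\,\Pi_n=0}\tilde\Pi_n .
\]
In particular, both limits vanish if and only if
\begin{equation}\label{eq:support}
  \tilde\Pi_n=0\quad\text{whenever}\quad\Pi_n=0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $r_n=|1-\sigma_ng_n^\delta|$ and $s_n=\delta|g_n^\delta|$. If $\Pi_n=0$,
then \eqref{eq:key} gives $s_n=0$ and hence $r_n=1$. If $\Pi_n>0$, it gives
$r_n\le1$ and $s_n^2\le\Pi_n$, as well as $r_n,s_n\to0$ for $\delta\to0$.

Both errors in the theorem lie between
\[
  \sum_{n:\,\Pi_n=0}\tilde\Pi_n
  \qquad\text{and}\qquad
  \sum_n\bigl(r_n\tilde\Pi_n^{1/2}+s_n\bigr)^2 .
\]
For the lower bound take $\varepsilon=0$. For the upper bound apply the
triangle inequality in $L^2$ to each summand of \eqref{eq:split} and of the
expectation of \eqref{eq:error}, respectively. The $n$-th term of the upper
bound equals $\tilde\Pi_n$ if $\Pi_n=0$, tends to zero otherwise, and never
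exceeds $2\tilde\Pi_n+2\Pi_n$. The claim follows by dominated convergence.
\end{proof}

\begin{remark}\label{rem:support}
If $\Pi_n>0$ for all $n$, both limits vanish for every $\tilde P_x$, which is
the conclusion of \cite[Theorem~14]{Source}. That theorem is printed without a
condition on $\Pi_n$, but one is needed. For example, if $P_x$ is the point mass
at $u_2$ and $\tilde P_x$ the point mass at $u_1$, then $g_1^\delta=0$ and the
error is at least $1$ for all $\delta$. For training with the mean squared
error and a deterministic test element, condition \eqref{eq:support} already
appears in \cite[Theorem~3]{Kabri}. Note also that our proof does not require
the noise to be centered or independent of $x$.
\end{remark}

\subsection{Norm-bounded adversaries}

For $B_\delta$ the loss does not split into modes. However, a weaker adversary
can only lower the optimal loss, so Lemma~\ref{lem:key} still applies. The next
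theorem contains \cite[Corollary~9 and Lemma~10]{Source}. Existence is shown by
the direct method, as it is there, but Fatou's lemma takes the place of the
weak* semicontinuity lemmas.

\begin{theorem}\label{thm:ball}
Filters trained against $B_\delta$ exist. Each of them satisfies
\begin{equation}\label{eq:ball}
  \delta^2\|g\|_{\ell^\infty}^2\;\le\;L(g;B_\delta,P_x)\;\le\;
  \sum_n\min\Bigl\{\Pi_n,\frac{\delta^2}{\sigma_n^2}\Bigr\}.
\end{equation}
In particular, $R[g]$ is continuous and the optimal loss tends to zero as
$\delta\to0$.
\end{theorem}

\begin{proof}
One of the choices $\varepsilon=\pm\delta v_n$ makes the $n$-th summand of
\eqref{eq:error} at least $\delta^2g_n^2$, so the first inequality holds for
every $g$. By $B_\delta\subset S_\delta$ and Lemma~\ref{lem:key}, the infimum
of the loss is at most the series in \eqref{eq:ball}. This series is finite and
tends to zero by dominated convergence.

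Consequently there is a minimizing sequence $(g^k)$ that is bounded in
$\ell^\infty$. After passing to a diagonal subsequence, it converges
componentwise to some $g$. For $\varepsilon\in B_\delta$, Fatou's lemma for
series gives
\[
  e_g(x,\varepsilon)\le\liminf_{k\to\infty}e_{g^k}(x,\varepsilon)
  \le\liminf_{k\to\infty}\sup_{\eta\in B_\delta}e_{g^k}(x,\eta).
\]
Taking the supremum over $\varepsilon$ and applying Fatou's lemma to the
expectation shows that $g$ is a minimizer.
\end{proof}

For this adversary, convergence is shown in \cite{Source} over the training
distribution. One more comparison with the value $0$ extends it to other test
data.

\begin{cor}\label{cor:ball}
Assume \eqref{eq:support}, and let $g^\delta$ be trained against $B_\delta$.
Then $L(g^\delta;B_\delta,\tilde P_x)\to0$ as $\delta\to0$. Likewise,
$\E_{x\sim\tilde P_x,\,\varepsilon\sim P_\varepsilon}\,
e_{g^\delta}(x,\varepsilon)\to0$ uniformly over all $P_\varepsilon$ with
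$\E\|\varepsilon\|^2\le\delta^2$.
\end{cor}

\begin{proof}
With $r_n=|1-\sigma_ng_n^\delta|$, both errors are at most
\[
  2\sum_{n:\,\Pi_n>0}r_n^2\,\tilde\Pi_n+2\delta^2\|g^\delta\|_{\ell^\infty}^2,
\]
and the last term tends to zero by \eqref{eq:ball}. Let $\Pi_n>0$. Choosing
$\varepsilon=0$ shows $r_n^2\Pi_n\le L(g^\delta;B_\delta,P_x)$, so $r_n\to0$.
By dominated convergence it remains to check $r_n\le1$. Since $B_\delta$ is
invariant under a change of sign of $\varepsilon_n$, we may replace the $n$-th
summand of \eqref{eq:error} under the supremum by
$(r_n|x_n|+|g_n^\delta\varepsilon_n|)^2\ge r_n^2x_n^2$. Setting $g_n^\delta$ to
zero turns this summand into $x_n^2$. If $r_n>1$, this would lower the training
loss by at least $(r_n^2-1)\Pi_n>0$, which is impossible.
\end{proof}

\begin{remark}
Let $\Pi_n>0$ for all $n$ and $y\in\mathcal D(A^\dagger)$. Take for
$\tilde P_x$ the point mass at $A^\dagger y$, and note that
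$R[g]y=R[g]AA^\dagger y$. For either adversary we obtain
\[
  \lim_{\delta\to0}\;\sup_{\|y^\delta-y\|\le\delta}
  \|R[g^\delta](y^\delta)-A^\dagger y\|=0,
\]
which is convergence in the classical sense of \cite{EHN}.
\end{remark}

\subsection{Explicit form of the coefficients}

The formula of \cite[Theorem~13]{Source} was not needed above, but it is of
interest in itself. It describes the point of a line segment in $L^2(P_x)$ that
is closest to the origin, which leads to the short proof in Appendix~A. The
same three regimes occur for Gaussian linear regression in
\cite[Proposition~1]{XZC}.

\begin{theorem}\label{thm:formula}
Let $m_n=\E_{x\sim P_x}|x_n|$. A filter trained against $S_\delta$ is given by
\[
  g_n=\begin{cases}
    0 & \text{if }\sigma_n\Pi_n\le\delta m_n,\\[3pt]
    1/\sigma_n & \text{if }\sigma_n\Pi_n>\delta m_n
                 \text{ and }\delta\le\sigma_nm_n,\\[3pt]
    \dfrac{\sigma_n\Pi_n-\delta m_n}
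          {\sigma_n^2\Pi_n-2\delta\sigma_nm_n+\delta^2} & \text{otherwise.}
  \end{cases}
\]
The $n$-th coefficient is unique unless $|x_n|=\delta/\sigma_n$ almost surely,
in which case the optimal values form the interval $[0,1/\sigma_n]$.
\end{theorem}

\section{Rates for supervised and adversarial training}

The same comparison yields the rates of \cite[Theorems~2 and~3]{Source}. Let
$x\sim P_x$, and let the noise be centered and independent of $x$, with
$\Delta_n=\E\,\varepsilon_n^2<\infty$. By \eqref{eq:error}, the mean squared
error is
\[
  \E\,e_g(x,\varepsilon)
  =\sum_n\bigl((1-\sigma_ng_n)^2\Pi_n+g_n^2\Delta_n\bigr).
\]
Inserting the better of $0$ and $1/\sigma_n$ for each $g_n$, we see that its
minimal value $\mathcal E$ satisfies
\begin{equation}\label{eq:oracle}
  \mathcal E\le\sum_n\min\Bigl\{\Pi_n,\frac{\Delta_n}{\sigma_n^2}\Bigr\}.
\end{equation}
By \eqref{eq:key} and \eqref{eq:ball}, the two optimal adversarial losses obey
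the same bound with $\Delta_n=\delta^2$. The following theorem therefore covers
all three kinds of training. It is proved in Appendix~B.

\begin{theorem}\label{thm:rates}
Let $\mathcal E$ satisfy \eqref{eq:oracle} and let $0<\delta\le1/2$.
\begin{enumerate}
\item[(i)] If $\Pi_n\le Cn^{-a}$ and $\Delta_n/\sigma_n^2\le C\delta^2n^b$ with
$a>1$ and $b\in\R$, then
\[
  \mathcal E\lesssim
  \begin{cases}
    \delta^{2\frac{a-1}{a+b}} & \text{if }b>-1,\\
    \delta^2\log(1/\delta) & \text{if }b=-1,\\
    \delta^2 & \text{if }b<-1,
  \end{cases}
\]
with a constant that depends only on $a$, $b$ and $C$.
\item[(ii)] Let $\mu\ge0$ and $\theta=\frac{2\mu}{1+2\mu}$. If
$\Pi_n\le\sigma_n^{4\mu}\beta_n$ and $\Delta_n\le\delta^2\gamma_n$ with
$\sum_n\beta_n^{1-\theta}\gamma_n^\theta\le c$, then
$\mathcal E\le c\,\delta^{2\theta}$.
\end{enumerate}
In particular, the bounds are uniform over any family of noise distributions
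that satisfies the assumptions with the same constants.
\end{theorem}

\begin{remark}
The first rate in (i) is stated in \cite[Theorem~2]{Source} for all $b\in\R$,
while the appendix there proves it for $b>-1$ and obtains $\delta^2$ for
$b<-1$. The distinction, including the logarithm, is necessary. Indeed, the
minimal mean squared error is
$\sum_n\Pi_n\Delta_n/(\sigma_n^2\Pi_n+\Delta_n)$, which is at least half the
series in \eqref{eq:oracle}. For $b\le-1$ take $\sigma_n=1/n$, $\Pi_n=n^{-a}$
and $\Delta_n=\delta^2n^{b-2}$. The first term of the series is $\delta^2$. For
$b=-1$, the terms with $n\le N:=\delta^{-2/(a-1)}$ add up to at least
$\delta^2\log N$.
\end{remark}

\section*{Appendix A}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Fix $n$ and put $t=\sigma_ng_n$ and $d=\delta/\sigma_n>0$, so that
$h_n(g_n)=\E(|1-t||x_n|+|t|d)^2$. If $t\notin[0,1]$, moving $t$ to the nearer
endpoint strictly decreases both $|t|$ and $|1-t|$, and hence $h_n$. For
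$t\in[0,1]$ we have
\[
  h_n(g_n)=\E\bigl((1-t)|x_n|+td\bigr)^2=\Pi_n-2pt+(p+q)t^2,
\]
where $p=\Pi_n-dm_n$, $q=d(d-m_n)$ and $p+q=\E(|x_n|-d)^2$. If $p+q>0$, the
unique minimizer is the point of $[0,1]$ closest to $p/(p+q)$. This is $0$ for
$p\le0$, it is $1$ for $q\le0$, and it is $p/(p+q)$ otherwise. Division by
$\sigma_n$ gives the formula. If $p+q=0$, then $|x_n|=d$ almost surely, so
$p=q=0$ and every $t\in[0,1]$ is optimal.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(i) For $b<-1$ we have $\mathcal E\le C\delta^2\sum_nn^b$. Let $b\ge-1$, so
that $a+b>0$, and set $N=\delta^{-2/(a+b)}>1$ and
\[
  f(s)=\min\{s^{-a},\delta^2s^b\}=s^{-a}\min\{1,(s/N)^{a+b}\}.
\]
The last factor is nondecreasing, so $f(n)\le2^af(s)$ for $s\in[n,n+1]$. The
substitution $s=Nz$ gives
\[
  \mathcal E\le C\sum_nf(n)\le2^aC\int_1^\infty f(s)\,ds
  =2^aC\,N^{1-a}\Bigl(\int_{1/N}^1z^b\,dz+\frac1{a-1}\Bigr).
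\]
Here $N^{1-a}=\delta^{2\frac{a-1}{a+b}}$. The remaining integral is at most
$1/(b+1)$ for $b>-1$, and equals $\frac{2}{a-1}\log(1/\delta)$ for $b=-1$.

(ii) This is in essence the interpolation argument of
\cite[Appendix~B]{Source}. With the convention $0^0=1$,
\[
  \min\Bigl\{\Pi_n,\frac{\Delta_n}{\sigma_n^2}\Bigr\}
  \le\Pi_n^{1-\theta}\Bigl(\frac{\Delta_n}{\sigma_n^2}\Bigr)^{\theta}
  \le\delta^{2\theta}\beta_n^{1-\theta}\gamma_n^{\theta},
\]
where the powers of $\sigma_n$ cancel because $4\mu(1-\theta)=2\theta$. Summing
over $n$ completes the proof.
\end{proof}

\end{document}
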